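# Majorant stochastic approximations of every order for nonconvex–nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Liu, Liu and Chen (2026) approximate the value function of a nonconvex–nonconcave minimax problem from below with error $O(\beta_N^2)$, where $\beta_N$ is the coverage radius of the inner samples. We construct a tighter lower approximation from the same function values and gradients. Its error is $o(\beta_N^2)$ under their assumption, at most $M_s\beta_N^2(C\kappa\beta_N)^{s-2}$ when the $s$-th inner derivative is bounded by $M_s$, and exponentially small in $1/\beta_N$ for analytic objectives. Here $\kappa$ is the aspect ratio of the inner feasible set, and $C$ is independent of both the order and the dimension. We give matching lower bounds, and we control stationary points without a Polyak–Łojasiewicz condition. We also show that reusing data between outer iterates gives a polynomial gain under the original assumption alone. For inner dimension $m\ge2$, this yields a nearly $\epsilon$-stationary point of the value function in $\widetilde O(\epsilon^{-m-1})$ evaluations.

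## 1. Introduction

We study the minimax problem
$$
\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}f(x,y),\tag{P}
$$
over nonempty compact convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$, with no convexity or concavity imposed on $f$. It models a decision that must be fixed before an adversary responds, as in adversarial training (Madry et al. 2018). Our standing hypothesis is that of Luo et al. (2026).

**Assumption 1.** The function $f$ is $C^2$ near $\mathcal X\times\mathcal Y$. On $\mathcal X\times\mathcal Y$, the map $\nabla f$ is $L$-Lipschitz and $\nabla^2_{xy}f$ is $L_0$-Lipschitz, with $L,L_0>0$.

Computing one value of $V$ is already a global optimization problem. One therefore works with samples $Y_N=\{y_1,\dots,y_N\}\subset\mathcal Y$, whose coverage radius is $\beta_N:=\max_{y\in\mathcal Y}\operatorname{dist}(y,Y_N)$. The sampled maximum $\max_jf(x,y_j)$ has error $O(\beta_N)$ (Jiang and Chen 2023). Still (2001) and Royset and Pee (2012) analyze such discretizations in semi-infinite programming.

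Luo et al. (2026) fix $\widehat L>L$ and use $V_N(x):=\max_jq(x,y_j)$, with the majorant
$$
q(x,y):=f(x,y)+\max_{z\in\mathcal Y}\Big\{\langle\nabla_yf(x,y),z-y\rangle-\tfrac{\widehat L}{2}\|z-y\|^2\Big\}.
$$
They show that $f\le q\le V$. Their main result (Theorem 1 there) states that, under Assumption 1,
$$
0\le V(x)-V_N(x)\le\widehat L\beta_N^2\qquad\text{for all }x\in\mathcal X.\tag{1}
$$
Additional smoothness does not improve the order of this approximation.

**Example 1.** Let $\mathcal X=\mathcal Y$, $f(x,y)=-\frac12\|x-y\|^2$ and $\widehat L>2$. Then $V\equiv0$, whereas $V_N(x)=-\frac12(1-1/\widehat L)\operatorname{dist}^2(x,Y_N)$. The two optimal values differ by at least $\beta_N^2/4$ for every sample set.

Higher orders are known in neighboring settings. Ostrovskii et al. (2021) treat small sets $\mathcal Y$ by Taylor surrogates, which require higher derivative tensors. Rudi et al. (2020) obtain nearly optimal rates for smooth global optimization by semidefinite programming, under a nondegeneracy condition on the optimizers.

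For fixed $m$ and $s$, it is also classical that a $C^s$ function, and hence its maximum, can be recovered from samples with error $O(\beta_N^s)$ (Novak 1988, Wendland 2005; see also Zhou et al. 2026). The constants, however, deteriorate. The usual argument through Markov's inequality needs neighborhoods of radius proportional to $s^2\beta_N$, and so loses a factor of order $s^s$. Madych and Nelson (1992) reduce the radius to a multiple of $s\beta_N$, but the multiple grows superexponentially with $m$.

By contrast, the constant in (1) does not involve the dimension. Moreover, $V_N$ is a guaranteed lower bound and a convex function of the sampled data, which makes it suitable for the outer minimization. This leads us to ask:

> *can the same samples deliver every order of accuracy while keeping these properties?*

The quadratic term in $q$ guards against the worst possible curvature. We replace it by the curvature of a polynomial, which is penalized for disagreeing with the gradients at nearby samples.

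### 1.1. Contributions

Our main result, Theorem 1, gives approximations $V_N\le V_{N,k}\le V$ that use exactly the data in $V_N$. For every $s\ge3$ and every sufficiently fine sample set,
$$
0\le V-V_{N,s-1}\le M_s\,\beta_N^2\,(4000\,\kappa\beta_N)^{s-2}.
$$
The dimension enters only through the aspect ratio $\kappa$, which equals $1$ for a ball. Under Assumption 1 alone the error is $o(\beta_N^2)$. Theorem 2 shows that the powers of $\beta_N$ and $\kappa$ are optimal. On balls, the bound is optimal simultaneously in $s$ and $m$, up to the value of the absolute constant. For standard sets $\mathcal Y$, the approximation can be evaluated in time polynomial in $N$, with an absolute exponent (Proposition 1). Theorem 3 transfers the bounds to Clarke stationary points without the Polyak–Łojasiewicz (PL) condition.

Under Assumption 1 alone, Theorem 2 excludes a uniformly better power of $\beta_N$ for a fixed sample set. We obtain a polynomial gain by sharing data between outer iterates. Along a long path with steps at most $\sigma$, an average of $N$ evaluations per point gives accuracy $\widetilde O((\sigma/N)^{2/m})$ for $m\ge2$, whereas (1) gives $\widetilde O(N^{-2/m})$. This is optimal up to logarithms (Theorem 4) and leads to the complexity bound in Theorem 5.

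### 1.2. Notations and definitions

We write $\mathcal B(y,t)$ for a closed Euclidean ball, $D_{\mathcal Y}$ for the diameter of $\mathcal Y$, and $\mathcal P_k$ for the polynomials on $\mathbb R^m$ of degree at most $k$. Derivative tensors carry the operator norm. The excess of one set over another is $\operatorname{ex}(S,S'):=\sup_{a\in S}\operatorname{dist}(a,S')$.

Let $\nu^*$ and $\mathcal X^*$ be the optimal value and the minimizer set of (P). With $\partial$ the Clarke subdifferential and $\mathcal N_{\mathcal X}$ the normal cone, put
$$
\operatorname{res}(x):=\operatorname{dist}\big(0,\partial V(x)+\mathcal N_{\mathcal X}(x)\big),\qquad\mathcal D:=\{x\in\mathcal X:\operatorname{res}(x)=0\}.
$$
We use the inverse growth moduli
$$
\mathcal R^{-1}(t):=\sup\{\operatorname{dist}(x,\mathcal X^*):V(x)-\nu^*\le t\},\qquad
\mathcal R_{\mathcal D}^{-1}(t):=\sup\{\operatorname{dist}(x,\mathcal D):\operatorname{res}(x)\le t\},
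$$
where $x$ ranges over $\mathcal X$.

### 1.3. Organization

Section 2 contains the construction and its accuracy bounds. Section 3 develops the sequential method, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Relationships between problem (P) and its approximations, and accuracy bounds

### 2.1. Preliminaries

Passing to the affine hull of $\mathcal Y$, and excluding the trivial case of a single point, we may assume that
$$
\mathcal B(\bar y,r)\subset\mathcal Y\subset\mathcal B(\bar y,\kappa r)\tag{2}
$$
for some $\bar y$, $r>0$ and $\kappa\ge1$. For a cube one can take $\kappa=\sqrt m$.

The absolute constant in our bound comes from the following inequality, proved in Appendix A.1.

**Lemma 1.** *Let $d\ge1$. Let $Z\subset\mathbb R^m$ be a finite set such that every point of $\mathcal B(0,2e)$ is within distance $1/(2d)$ of $Z$. Then*
$$
\max_{\mathcal B(0,t)}|p|\le(4t)^d\max_Z|p|\qquad\text{for all }p\in\mathcal P_d,\ t\ge1.
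$$

The proof maximizes a weighted version of $p$ on a sphere. We take this device from Glazyrin et al. (2021), who use it to find points far from the zeros of a polynomial. Becker et al. (2023) prove dimension-free inequalities of a related kind for product grids.

Now fix a degree $k\ge2$, write $d:=k-1$ and $\beta:=\beta_N$, and suppose that
$$
24\,d\,\beta\le r.\tag{3}
$$
Any upper bound on $\beta_N$ could serve as $\beta$ instead. Define
$$
h:=4d\beta,\qquad\Lambda:=d(28\kappa)^{d-1}\beta,\qquad o_j:=y_j+\tfrac{6h}{r}(\bar y-y_j),\qquad K_j:=\mathcal Y\cap\mathcal B(y_j,\beta).
$$
Let $Z_j$ be a maximal subset of $Y_N\cap\mathcal B(o_j,6h)$ whose points are pairwise at least $\beta$ apart. These objects do not depend on $f$ or $x$. For a differentiable function $g$, set
$$
|g|_j:=\max_{v\in Z_j}\|\nabla g(v)\|,\qquad E_jg(z):=g(z)-g(y_j)-\langle\nabla g(y_j),z-y_j\rangle.
$$
The next lemma is proved in Appendix A.2.

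**Lemma 2.** *Suppose that (3) holds.*

*(a) Every $p\in\mathcal P_k$ satisfies $\max_{K_j}|E_jp|\le\frac\Lambda2|p|_j$.*

*(b) Let $g$ be $C^k$ near $\mathcal Y$, and let $\omega\ge0$ satisfy*
$$
\|D^kg(y)-D^kg(y')\|\le\omega\quad\text{for all }y,y'\in\mathcal Y\text{ with }\|y-y'\|\le28\kappa d\beta.\tag{4}
$$
*Then some $p_g\in\mathcal P_k$ satisfies*
$$
\max_{K_j}|E_j(g-p_g)|+\Lambda|g-p_g|_j\le\eta:=25\,d\,\omega\,\beta^2(1900\kappa\beta)^{d-1}.\tag{5}
$$

### 2.2. Relationships among value functions and minimizer sets

Define
$$
\Phi_j(g,p):=\max_{z\in K_j}\big\{g(y_j)+\langle\nabla g(y_j),z-y_j\rangle+E_jp(z)\big\}+\Lambda|g-p|_j,
$$
and $Q_j(g):=\inf_{p\in\mathcal P_k}\Phi_j(g,p)$. This is a convex minimization problem in $p$, and it involves $g$ only through sampled values and gradients.

Suppose that (4) holds for all the functions $f(x,\cdot)$ with a common $\omega$. The *degree-$k$ majorant* and the associated approximation are
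$$
q_k(x,y_j):=\max\big\{q(x,y_j),\ Q_j(f(x,\cdot))-\eta\big\},\qquad V_{N,k}(x):=\max_{j\le N}q_k(x,y_j).
$$
Let $\nu^*_{N,k}$, $\mathcal X^*_{N,k}$ and $\mathcal D_{N,k}$ denote the optimal value, the minimizer set and the Clarke stationary set of $V_{N,k}$ on $\mathcal X$. Put $C_*:=4000$. Our main theorem is proved in Appendix A.3.

**Theorem 1.** *Suppose that Assumption 1 and (3) hold, and that (4) holds for $f(x,\cdot)$ for every $x\in\mathcal X$. Let $\delta_N:=\min\{\widehat L\beta_N^2,2\eta\}$. Then*
$$
V_N(x)\le V_{N,k}(x)\le V(x)\le V_{N,k}(x)+\delta_N\qquad\text{for all }x\in\mathcal X.
$$
*Hence $0\le\nu^*-\nu^*_{N,k}\le\delta_N$ and $\operatorname{ex}(\mathcal X^*_{N,k},\mathcal X^*)\le\mathcal R^{-1}(\delta_N)$. In particular, $\omega$ can be chosen so that the following hold.*

*(a) Under Assumption 1 alone, $k=2$ gives $\delta_N=o(\beta_N^2)$ as $\beta_N\to0$.*

*(b) If $s\ge3$, each $f(x,\cdot)$ is $C^s$, and $\|D_y^sf\|\le M_s$ on $\mathcal X\times\mathcal Y$, then $k=s-1$ gives*
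$$
\delta_N\le M_s\,\beta_N^2\,(C_*\kappa\beta_N)^{s-2}.
$$

*(c) Suppose that $\|D_y^if\|\le A\,i!\,r_0^{-i}$ for all $i\ge3$, where $0<r_0\le r$. If $s:=\lfloor r_0/(eC_*\kappa\beta_N)\rfloor\ge3$, then $k=s-1$ satisfies (3) and gives*
$$
\delta_N\le A\exp\Big(1-\frac{r_0}{eC_*\kappa\beta_N}\Big).
$$

**Remark 1.** If $f$ is a polynomial of degree at most $k$ in $y$, we may take $\omega=0$. Then $V_{N,k}=V$ as soon as (3) holds. This covers Example 1. In general, $\omega$ is needed only to guarantee a lower bound. The function $\max_jQ_j(f(x,\cdot))$ uses no constant of $f$, and the proof shows that it is within $\eta$ of $V$.

We next show that the bounds are sharp. Call $g$ *invisible* if $g$ and $\nabla g$ vanish on $Y_N$. The objectives $f\equiv0$ and $f(x,y)=g(y)$ then produce the same data at every $x$. Any estimate of $\nu^*$ from these data therefore errs by at least $\frac12\max_{\mathcal Y}g$ on one of them. The proof of the following theorem is in Appendix A.4.

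**Theorem 2.** *Let $s\ge2$ and $M>0$. In each case below there is an invisible $g\in C^s$ with $\|D^sg\|\le M$ on $\mathcal Y$ and with the stated maximum. The constant $c_s>0$ depends only on $s$.*

*(a) For every $\mathcal Y$ and every sample set: $\max_{\mathcal Y}g\ge c_sM\beta_N^s$.*

*(b) For a ball $\mathcal Y$ of radius $r$, any $\beta\in(0,r]$, and a suitable sample set with $\beta_N\le\beta$: $\max_{\mathcal Y}g=2M(\beta/(4\pi))^s$.*

*(c) For any $\kappa\ge4$ and $\beta\in(0,4/\kappa]$, a suitable triangle satisfying (2), and a suitable sample set with $\beta_N\le\beta$: $\max_{\mathcal Y}g\ge c_sM\beta^2(\kappa\beta)^{s-2}$.*

*The sample set in (b) also has an invisible function that obeys the derivative bounds of Theorem 1(c) and has maximum $2Ae^{-4\pi r_0/\beta}$.*

Unlike $q$, the new majorant is not given by a single projection. Its cost can nevertheless be bounded, as we prove in Appendix A.5.

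**Proposition 1.** *Let $\mathcal Y$ be given by at most $2m$ linear or quadratic inequalities, and suppose that (3) holds. Let $G>0$ bound the norms of the sampled gradients, and let $\tau\in(0,\frac12]$. Given $Z_j$, the number $Q_j(g)$ can be computed to within $\tau\Lambda G$ using $k^{O(m)}\log^{O(1)}(2/\tau)$ real arithmetic operations and comparisons. The implied constants are absolute.*

For fixed $m$ and $k$, the total cost is thus linear in $N$ up to logarithms. Comparing volumes gives $N\ge(r/\beta_N)^m\ge k^m$. The total cost is therefore $N^{O(1)}\log^{O(1)}(2/\tau)$ uniformly in $m$ and $k$, including the choice of $k$ in Theorem 1(c).

**Remark 2 (Uniformly smooth pieces cannot give a higher order).** The functions $q(\cdot,y_j)$ have uniformly Lipschitz gradients, while $q_k(\cdot,y_j)$ need not be differentiable. Some such loss is necessary. Let $\mathcal X$ be the unit ball of $\mathbb R^{m+1}$ and $f(x,y)=\langle x,\varphi(y)\rangle$, where the spherical coordinate map $\varphi$ sends a cube onto the unit sphere. Then $f$ is analytic and $V(x)=\|x\|$.

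Suppose that $|V-\max_{j\le N}g_j|\le\delta$ on $\mathcal X$, where each $\nabla g_j$ is $\lambda$-Lipschitz and $\lambda\ge1$. Put $t=1/(2\lambda)$. If one $g_j$ is active at both $tu$ and $tu'$ for unit vectors $u,u'$, then
$$
t-\delta-\tfrac{\lambda t^2}{8}\|u-u'\|^2\le g_j\big(t\tfrac{u+u'}2\big)\le t-\tfrac t8\|u-u'\|^2+\delta.
$$
Thus $\|u-u'\|^2\le64\lambda\delta$. The sphere is covered by $N$ sets of diameter at most $8\sqrt{\lambda\delta}$, so $\delta\ge c_mN^{-2/m}/\lambda$ with $c_m>0$. This is the order that (1) gives for well-spread samples.

### 2.3. Relationships among stationary points

Although $V_{N,k}$ is nonsmooth, it is a convex function of data that depend smoothly on $x$. It is therefore weakly convex, and uniform bounds on values control stationarity. That principle is known; see Davis and Drusvyatskiy (2022) and Ostrovskii et al. (2021). The proof of the next theorem is in Appendix A.6.

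**Theorem 3.** *In the setting of Theorem 1, let $\rho:=L+(D_{\mathcal Y}+\Lambda)L_0$. For every $x\in\mathcal D_{N,k}$ there is $\hat x\in\mathcal X$ with $\|\hat x-x\|\le\sqrt{2\delta_N/\rho}$ and $\operatorname{res}(\hat x)\le\sqrt{8\rho\delta_N}$. Hence*
$$
\operatorname{ex}(\mathcal D_{N,k},\mathcal D)\le\sqrt{2\delta_N/\rho}+\mathcal R_{\mathcal D}^{-1}\big(\sqrt{8\rho\delta_N}\big).
$$

Proposition 2 of Luo et al. (2026) gives the bound $\mathcal R^{-1}_{\mathcal D}(O(\beta_N))$ under a uniform global PL condition on the inner problem. For fixed $k$, both square roots above are $o(\beta_N)$ in Theorem 1(a) and $O(\beta_N^{s/2})$ in Theorem 1(b), with no such condition.

## 3. A sequential multilevel approximation method

So far, all samples have been evaluated afresh at each $x$. When $x$ and $x'$ are close, however, the difference $f(x,\cdot)-f(x',\cdot)$ has small derivatives and can be recovered from fewer samples. We exploit this through the multilevel principle used for parametric integration by Heinrich (2001), with the dyadic indexing of Fenwick (1994).

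**Assumption 2.** For some $s\ge2$ and $M>0$, each $f(x,\cdot)$ is $C^s$ near $\mathcal Y$, and for all $x,x'\in\mathcal X$ and $y\in\mathcal Y$,
$$
\|D^s_yf(x,y)\|\le M,\qquad\|D^s_yf(x,y)-D^s_yf(x',y)\|\le M\|x-x'\|.
$$

For $s=2$, this follows from Assumption 1 with $M=\max\{L,L_0\}$. Indeed, integrating $\nabla^2_{xy}f$ from $x'$ to $x$ shows that $\nabla_yf(x,\cdot)-\nabla_yf(x',\cdot)$ is $L_0\|x-x'\|$-Lipschitz.

An *evaluation* returns $f$, $\nabla f$ and $\nabla^2_{xy}f$ at one point. These are the quantities needed to compute $q$ and $\nabla_xq$. This section counts evaluations, and not the arithmetic spent on the models.

### 3.1. Algorithm framework

Let $Y_N$ be the prefixes of one sample sequence satisfying
$$
\beta_N\le C_1\big(\log(N+1)/N\big)^{1/m}\qquad\text{for all }N\ge1.\tag{6}
$$
Independent uniform samples satisfy (6) almost surely, with a random constant $C_1$. To see this, note that a ball of radius $t\le D_{\mathcal Y}$ centered in $\mathcal Y$ has probability at least $(t/D_{\mathcal Y})^m$. A union bound over a $t$-net and the Borel–Cantelli lemma then apply.

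We need a linear form of the construction in Section 2, proved in Appendix B.1.

**Lemma 3.** *Let $s\ge2$ and $24(s-2)\beta_N\le r$. There is a linear map $\mathcal I_N$ from the values and gradients on $Y_N$ to bounded functions on $\mathcal Y$ such that every $g\in C^s$ satisfies*
$$
\sup_{\mathcal Y}|g-\mathcal I_Ng|\le(C_*\kappa\beta_N)^s\sup_{\mathcal Y}\|D^sg\|.
$$

For $u>0$, let $N(u)$ be the least $N$ with $24(s-2)\beta_N\le r$ and $(C_*\kappa\beta_N)^s\le1/u$. This is nondecreasing in $u$, and (6) gives $N(u)=O\big((1+u^{m/s})\log(2+u)\big)$.

Fix $\sigma\in(0,1]$ and $\delta>0$. Suppose that points $x_0,x_1,\ldots\in\mathcal X$ arrive one at a time, possibly adaptively, with $\|x_{t+1}-x_t\|\le\sigma$. Put $J:=\lfloor\log_2(1/\sigma)\rfloor$ and $\tau:=\delta/(J+1)$. The *level* $\ell(t)$ is the largest $\ell\le J$ such that $2^\ell$ divides $t$. With $t':=t-2^{\ell(t)}$, define
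$$
\hat f_t:=\begin{cases}\mathcal I_{N(M/\tau)}\,f(x_t,\cdot),&\ell(t)=J,\\[2pt]
\hat f_{t'}+\mathcal I_{N(2^{\ell(t)}\sigma M/\tau)}\big(f(x_t,\cdot)-f(x_{t'},\cdot)\big),&\ell(t)<J.\end{cases}\tag{7}
$$
In the second case $\ell(t')>\ell(t)$, so the required data at $x_{t'}$ have already been collected. We insert these models into a standard trust-region scheme with a fixed radius.

**Algorithm 1 (Sequential multilevel approximation).** Given $x_0\in\mathcal X$ and $\epsilon\in(0,12L]$, set $\sigma:=\epsilon/(12L)$ and $\delta:=L\sigma^2/4$. For $t=0,1,\dots$:

1. Form $\hat f_t$ by (7), and form the convex function
$$
\mathcal M_t(u):=\sup_{z\in\mathcal Y}\Big\{\hat f_t(z)+\big(\mathcal I_{N(\sigma M/\delta)}\langle\nabla_xf(x_t,\cdot),u-x_t\rangle\big)(z)\Big\}.
$$
2. Let $u_t$ minimize $\mathcal M_t$ over $\mathcal X\cap\mathcal B(x_t,\sigma)$.
3. If $\mathcal M_t(x_t)-\mathcal M_t(u_t)\le3L\sigma^2$, return $x_t$. Otherwise set $x_{t+1}:=u_t$.

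### 3.2. Convergence analysis

Put $\alpha:=\min\{1,m/s\}$. The notation $\widetilde O$ hides logarithmic factors and constants depending on $\mathcal Y$, $s$, $M$, $C_1$, $L$ and $V(x_0)-\nu^*$, but not on $n$. We first bound the cost of approximating $V$ along an arbitrary path. The proof is in Appendix B.2.

**Theorem 4.** *(a) Under Assumptions 1 and 2 and condition (6), we have $\sup_{\mathcal Y}|\hat f_t-f(x_t,\cdot)|\le\delta$. Hence $W_t:=\sup_{\mathcal Y}\hat f_t-\delta$ satisfies $0\le V(x_t)-W_t\le2\delta$. The number of evaluations for the first $T$ points is*
$$
\widetilde O\big(T+(1+T\sigma^\alpha)\,\delta^{-m/s}\big).
$$

*(b) There is $c>0$, depending only on $\mathcal Y$ and $s$, with the following property. Let $\delta\le c$ if $m\ge s$, and let $\delta\le c\sigma^3$ otherwise. Let $\mathcal X$ be the unit ball of $\mathbb R^{T+1}$. On some path of $T$ points with steps at most $\sigma$, every deterministic method that estimates each $V(x_t)$ within $2\delta$, for all $f$ satisfying Assumptions 1 and 2 with $L=L_0=M=1$, needs at least $c\,T\sigma^\alpha\delta^{-m/s}$ evaluations in the worst case.*

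Applying (1) or Theorem 1 separately at each point costs at least order $T\delta^{-m/s}$, with $s=2$ in the case of (1). Reuse therefore saves the factor $\sigma^\alpha$. Our last result, proved in Appendix B.3, applies this saving to problem (P) itself.

**Theorem 5.** *Under Assumptions 1 and 2 and condition (6), Algorithm 1 stops after $O(\epsilon^{-2})$ iterations and*
$$
\widetilde O\big(\epsilon^{-2-2m/s+\alpha}\big)
$$
*evaluations. Its output lies within $\epsilon/(12L)$ of a point $\hat x\in\mathcal X$ with $\operatorname{res}(\hat x)\le\epsilon$. In particular, for $m\ge2$, Assumption 1 and (6) give the bound $\widetilde O(\epsilon^{-m-1})$.*

In the last case, rebuilding the model at every iterate would give only $\widetilde O(\epsilon^{-m-2})$.

## 4. Conclusion

The data behind the $O(\beta_N^2)$ majorant approximation support lower approximations of every order that the smoothness of $f$ permits. The dependence on the coverage radius, the order and the aspect ratio is optimal in the sense of Theorem 2. Without extra smoothness, sharing data along the outer path still gives a polynomial saving.

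These results are theoretical. We have not optimized $C_*$, and we report no numerical experiments. We also do not know whether the exponent in Theorem 5 is optimal, since the lower bound in Theorem 4(b) concerns the approximation of values.

## Appendix A. Proofs of the results in Section 2

We use three classical inequalities.

- **Bernstein.** A trigonometric polynomial $\psi$ of degree at most $l$ satisfies $\|\psi'\|_\infty\le l\|\psi\|_\infty$.
- **Chebyshev.** A univariate polynomial of degree at most $d$, with $d\ge1$, that is bounded in absolute value by $1$ on $[-1,1]$ is bounded by $2^{d-1}t^d$ on $[-t,t]$ for $t\ge1$.
- **Kellogg (1928).** On a Euclidean ball of radius $R$, in any dimension, each $p\in\mathcal P_d$ satisfies $\max\|\nabla p\|\le d^2R^{-1}\max|p|$.

### A.1. Proof of Lemma 1

Assume $p\ne0$. The function $F(v,u):=u^{2d}p(v/u)$ extends to a homogeneous polynomial of degree $2d$ on $\mathbb R^m\times\mathbb R$, and it is divisible by $u^d$. With $\pi(y):=(y,1)/\sqrt{1+\|y\|^2}$, we have
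$$
F(\pi(y))=p(y)(1+\|y\|^2)^{-d}.\tag{8}
$$
Let $S>0$ be the maximum of $|F|$ on the unit sphere. Since $F$ is even and vanishes when $u=0$, the maximum is attained at a point $\xi=(w\cos\theta,\sin\theta)$ with $\|w\|=1$ and $0<\theta\le\pi/2$. Changing the sign of $p$ if necessary, assume $F(\xi)=S$.

The trigonometric polynomial $\psi(t):=F(w\cos t,\sin t)$ has degree at most $2d$, is bounded by $S$, and has a zero of order at least $d$ at $0$. Bernstein's inequality and Taylor's formula give
$$
S=\psi(\theta)\le S\frac{(2d\theta)^d}{d!}\le S(2e\theta)^d.
$$
Thus $\theta\ge1/(2e)$, and $\xi=\pi(y_0)$ for a point with $\|y_0\|=\cot\theta\le2e$.

Choose $z\in Z$ with $\|z-y_0\|\le1/(2d)$. The map $y\mapsto\pi(y)$ is a radial projection from outside the open unit ball, so it does not increase lengths. Hence $\xi$ and $\pi(z)$ are joined by a great-circle arc of length at most $1/(2d)$. Along this circle, $F$ has derivative zero at $\xi$, and Bernstein's inequality bounds its second derivative by $4d^2S$. Therefore $F(\pi(z))\ge S/2$.

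By (8), $|p(z)|\ge S/2$. Again by (8), $|p|\le2^dS\le2^{d+1}\max_Z|p|$ on $\mathcal B(0,1)$. Chebyshev's inequality on lines through the origin finishes the proof. ∎

### A.2. Proof of Lemma 2

Let $\lambda:=6h/r$, which is at most $1$ by (3). By convexity,
$$
\mathcal B(o_j,6h)=(1-\lambda)y_j+\lambda\mathcal B(\bar y,r)\subset\mathcal Y.
$$
Also $\|o_j-y_j\|\le6\kappa h$. Hence $K_j\subset\mathcal B(o_j,R)$, where $R:=7\kappa h=28\kappa d\beta$.

Each point of $\mathcal B(o_j,2eh)$ has a sample within distance $\beta\le h/4$, and this sample lies in $\mathcal B(o_j,6h)$. By maximality of $Z_j$, the point is within $2\beta=h/(2d)$ of $Z_j$. So Lemma 1 applies to $(Z_j-o_j)/h$.

(a) For a unit vector $u$, apply Lemma 1 to the rescaled derivative $\partial_up\in\mathcal P_d$, with $t=7\kappa$. This gives $|\partial_up|\le(28\kappa)^d|p|_j$ on $\mathcal B(o_j,R)$. By Kellogg's inequality, on the same ball,
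$$
\|\nabla^2p\|\le\frac{d^2(28\kappa)^d}{R}|p|_j=\frac{\Lambda}{\beta^2}|p|_j.
$$
Taylor's formula at $y_j$ proves (a).

(b) Let $p_g$ be the Taylor polynomial of degree $k$ of $g$ at $o_j$. For $y\in\mathcal Y\cap\mathcal B(o_j,R)$ and $0\le i\le k$, condition (4) gives
$$
\|D^i(g-p_g)(y)\|\le\omega\frac{\|y-o_j\|^{k-i}}{(k-i)!}.
$$
We use this with $i=1$ and $i=2$. Since $d^{d-1}/(d-1)!=d^d/d!\le e^{d-1}$, we obtain
$$
|g-p_g|_j\le\omega(24\beta)^de^{d-1},\qquad\max_{K_j}|E_j(g-p_g)|\le\tfrac12\omega\beta^2(28e\kappa\beta)^{d-1}.
$$
The left side of (5) is therefore at most $\omega\beta^2(28e\kappa\beta)^{d-1}(\frac12+d\,24^d)$. This is at most $\eta$, because $24\cdot28e<1900$. ∎

### A.3. Proof of Theorem 1

Fix $x$ and let $g:=f(x,\cdot)$. By the definition of $E_j$,
$$
\Phi_j(g,p)=\max_{K_j}\{g-E_j(g-p)\}+\Lambda|g-p|_j.
$$
Taking $p=p_g$ gives $Q_j(g)\le\max_{K_j}g+\eta$. For an arbitrary $p\in\mathcal P_k$, Lemma 2 gives, on $K_j$,
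$$
|E_j(g-p)|\le|E_j(g-p_g)|+\tfrac\Lambda2|p_g-p|_j\le\eta+\tfrac\Lambda2|g-p|_j.
$$
Hence $\Phi_j(g,p)\ge\max_{K_j}g-\eta$. Together these yield
$$
\max_{K_j}g-2\eta\le Q_j(g)-\eta\le\max_{K_j}g.
$$
The sets $K_j$ cover $\mathcal Y$. Maximizing over $j$ and using (1) proves the pointwise bounds.

Minimizing over $x$ gives the bound on optimal values. Each $x\in\mathcal X^*_{N,k}$ satisfies $V(x)\le\nu^*_{N,k}+\delta_N\le\nu^*+\delta_N$, which gives the bound on minimizers.

(a) For $k=2$ we have $2\eta=50\omega\beta^2$. The Hessian $\nabla^2_{yy}f$ is uniformly continuous on $\mathcal X\times\mathcal Y$, so the least admissible $\omega$ tends to zero with $\beta$.

(b) Here $d=s-2$, and (4) holds with $\omega=28\kappa d\beta M_s$. Using $d^2\le2.1^d$, we get
$$
2\eta=1400\,d^2\kappa\beta\,M_s\beta^2(1900\kappa\beta)^{d-1}\le M_s\beta^2(C_*\kappa\beta)^{s-2}.\tag{9}
$$

(c) Condition (3) holds because $24s\beta\le r_0\le r$. Part (b) and $s!\le s^s$ give $\delta_N\le A(sC_*\kappa\beta/r_0)^s\le Ae^{-s}$, which implies the claim. ∎

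### A.4. Proof of Theorem 2

Let $\phi(v):=(1-\|v\|^2)_+^{s+2}$. This function is $C^{s+1}$, and its derivatives up to order $s+1$ are bounded in terms of $s$ alone.

(a) Choose $z\in\mathcal Y$ with $\operatorname{dist}(z,Y_N)=\beta_N$. For small enough $c_s$, the function $g(y):=c_sM\beta_N^s\phi((y-z)/\beta_N)$ has the required properties.

(b) Center the ball at the origin and write $y^{(i)}$ for the coordinates. Take a finite $\beta/2$-net in each slice of $\mathcal Y$ with $y^{(1)}\in\frac\beta2\mathbb Z$. Rounding $y^{(1)}$ toward zero keeps a point in $\mathcal Y$, so $\beta_N\le\beta$.

The function $g(y):=a\sin^2(2\pi y^{(1)}/\beta)$ is invisible and has maximum $a$. It satisfies $\|D^ig\|\le\frac a2(4\pi/\beta)^i$ for all $i\ge1$. Choose $a=2M(\beta/(4\pi))^s$. For the last assertion of the theorem, choose $a=2Ae^{-4\pi r_0/\beta}$ and use $t^i/i!\le e^t$.

(c) Put $\theta:=4/\kappa$ and
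$$
\mathcal Y:=\{y\in\mathbb R^2:0\le y^{(1)}\le1,\ |y^{(2)}|\le\theta y^{(1)}\}.
$$
Then (2) holds with $\bar y=(\frac12,0)$ and $r=\theta/3$. Let $b:=\beta/(2\theta)$. Take a $\beta/2$-net of $[0,b]\times\{0\}$ together with a $\beta$-net of $\mathcal Y\cap\{y^{(1)}\ge b\}$. Then $\beta_N\le\beta$.

The function $g(y):=a\,(y^{(2)})^2(b-y^{(1)})_+^{s+1}$ is invisible. It is $C^s$ and positively homogeneous of degree $s+3$ about $(b,0)$. Hence $\|D^sg\|\le C_sab^3$ on $\mathcal Y$ for a constant $C_s$. With $a=M/(C_sb^3)$,
$$
g(b/2,\theta b/2)=a\theta^2(b/2)^{s+3}\ge c_sM\beta^2(\kappa\beta)^{s-2}.\qquad∎
$$

### A.5. Proof of Proposition 1

We use two published results.

- A convex $O(\Gamma)$-Lipschitz function on $\mathbb R^D$, with value $O(1)$ at the origin, can be minimized over $\mathcal B(0,O(\Gamma))$ to accuracy $\tau$ from approximate values. The number of values, their precision in bits, and the other work are polynomial in $D$ and $\log(\Gamma/\tau)$ (Grötschel et al. 1988, Theorem 4.3.13).
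- Real solvability of one polynomial equation of degree at most $l\ge2$ in $n'$ variables can be decided with $l^{O(n')}$ real operations (Renegar 1992, Theorem 1.1).

Adding a constant to $p$ does not change $\Phi_j$. So write
$$
p(y)=hG\sum_{1\le|\gamma|\le k}a_\gamma\big((y-o_j)/h\big)^\gamma,
$$
with $D\le(k+1)^m$ coefficients, and let $\Gamma:=\sqrt D\,(6k^2)^k$. Differentiating the monomials gives $|p|_j\le G\Gamma\|a\|$. Conversely, Lemma 1 applied to the directional derivatives gives $|p|\le4^dh|p|_j$ on $\mathcal B(o_j,h)$. Repeated use of Kellogg's inequality then gives $|a_\gamma|\le k^{2k}4^d|p|_j/G$. Thus $\|a\|\le\Gamma|p|_j/G$.

By Lemma 2(a), $\Phi_j(g,\cdot)$ is $\frac32\Lambda$-Lipschitz with respect to $|\cdot|_j$, and
$$
\Phi_j(g,p)\ge\Phi_j(g,0)-2\Lambda G+\tfrac\Lambda2|p|_j.
$$
Therefore $a\mapsto(\Phi_j(g,p)-g(y_j))/(\Lambda G)$ is convex and $\frac32\Gamma$-Lipschitz, and it has a minimizer in $\mathcal B(0,4\Gamma)$. Its value at $0$ lies in $[0,2]$, because $\beta\le\Lambda$. The first cited result applies.

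It remains to evaluate $\Phi_j$. Comparing volumes gives $|Z_j|\le(48d+1)^m$, which bounds the cost of the penalty term. The maximum over $K_j$, minus $g(y_j)$, lies in $[0,\Lambda(G+|p|_j)]$, and we find it by bisection.

Each bisection step asks whether at most $2m+2$ inequalities $P_i(z)\ge0$, of degree at most $k$, have a common solution. This is equivalent to solvability of $\sum_i(P_i(z)-t_i^2)^2=0$. That equation has degree at most $2k$ and at most $3m+2$ variables, so it is decided in $k^{O(m)}$ operations. ∎

### A.6. Proof of Theorem 3

Let $F(x):=(f(x,y_j),\nabla_yf(x,y_j))_{j\le N}$. The function $\Phi_j$ is jointly convex in the data and $p$, and it is at least $g(y_j)$. So $Q_j$ is a finite convex function of the data. The same holds for $q$.

Thus $V_{N,k}=H\circ F$ with $H$ finite and convex. By the defining formulas, changing each value by at most $a$ and each gradient by at most $b$ changes $H$ by at most $a+(D_{\mathcal Y}+\Lambda)b$. Assumption 1 therefore gives
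$$
V_{N,k}(u)\ge H\big(F(x)+F'(x)(u-x)\big)-\tfrac\rho2\|u-x\|^2\qquad(u,x\in\mathcal X).
$$
The chain rule (Clarke 1990, Theorem 2.3.10) gives $\partial V_{N,k}(x)\subset F'(x)^\top\partial H(F(x))$. If $x\in\mathcal D_{N,k}$, some element $\zeta$ of this set satisfies $\langle\zeta,u-x\rangle\ge0$ for all $u\in\mathcal X$. By convexity of $H$, the first term on the right is then at least $V_{N,k}(x)$. With Theorem 1, this yields
$$
V(u)\ge V(x)-\delta_N-\tfrac\rho2\|u-x\|^2\qquad(u\in\mathcal X).
$$

Let $\hat x$ minimize $V+\rho\|\cdot-x\|^2$ over $\mathcal X$. Then $V(\hat x)+\rho\|\hat x-x\|^2\le V(x)$, so $\frac\rho2\|\hat x-x\|^2\le\delta_N$. The optimality condition at $\hat x$ gives $\operatorname{res}(\hat x)\le2\rho\|\hat x-x\|\le\sqrt{8\rho\delta_N}$. The bound on the excess follows from the triangle inequality. ∎

## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Lemma 3

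For $z\in\mathcal Y$, fix a nearest sample $y_j$. If $s=2$, let $\mathcal I_Ng(z):=g(y_j)+\langle\nabla g(y_j),z-y_j\rangle$. Taylor's formula gives the bound.

Let $s\ge3$ and $k=s-1$. By Lemma 2(a), the functional $(\nabla p(v))_{v\in Z_j}\mapsto E_jp(z)$ is well defined for $p\in\mathcal P_k$. Its norm with respect to $|\cdot|_j$ is at most $\Lambda/2$. The Hahn–Banach theorem provides vectors $w_v(z)$ with
$$
\sum_{v\in Z_j}\|w_v(z)\|\le\tfrac\Lambda2,\qquad E_jp(z)=\sum_{v\in Z_j}\langle w_v(z),\nabla p(v)\rangle\quad(p\in\mathcal P_k).
$$
This is the usual passage from norming sets to reproduction weights (Wendland 2005, Chapter 3). Define
$$
\mathcal I_Ng(z):=g(y_j)+\langle\nabla g(y_j),z-y_j\rangle+\sum_{v\in Z_j}\langle w_v(z),\nabla g(v)\rangle.
$$
Then
$$
g(z)-\mathcal I_Ng(z)=E_j(g-p_g)(z)-\sum_{v\in Z_j}\langle w_v(z),\nabla(g-p_g)(v)\rangle.
$$
By (5), this is at most $\eta$ in absolute value. Now apply (9). ∎

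### B.2. Proof of Theorem 4

(a) If $\ell(t)<J$, then $\|x_t-x_{t'}\|\le2^{\ell(t)}\sigma$. By Assumption 2 and Lemma 3, each application of $\mathcal I$ in (7) adds an error of at most $\tau$. The level strictly increases from $t$ to $t'$, so $\hat f_t$ involves at most $J+1$ applications. Its error is at most $(J+1)\tau=\delta$.

Among $t=0,\dots,T-1$, at most $1+T2^{-J}\le1+2T\sigma$ indices have level $J$. Each costs $\widetilde O(1+\delta^{-m/s})$ evaluations. For $\ell<J$, at most $T2^{-\ell}$ indices have level $\ell$. Each costs $\widetilde O(1+(2^\ell\sigma/\delta)^{m/s})$ evaluations. Since $2^\ell\sigma\le1$,
$$
2^{-\ell}(2^\ell\sigma)^{m/s}\le2^{-\ell}(2^\ell\sigma)^\alpha\le\sigma^\alpha.
$$
Summing over the levels proves (a).

(b) Join the successive standard basis vectors of $\mathbb R^{T+1}$ by segments, and let $x_t$ be the point at arc length $t\sigma$. Adjacent segments meet at angle $\pi/3$, and nonadjacent ones are at least $1$ apart. Hence $\|x_i-x_l\|\ge\min\{1,\sigma|i-l|/2\}$.

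Put $w:=1$ if $m\ge s$, and $w:=\sigma$ otherwise. Selecting every $\lceil w/\sigma\rceil$-th point gives at least $T\sigma/(2w)$ points $a$ of the path that are pairwise at least $w/2$ apart.

Let $b:=(C\delta/w)^{1/s}$, where $C$ will depend only on $s$. If $c\le1/C$, then $C\delta\le w^3$. So $b\le1$ and $b^{s-1}\le b^{s/2}\le w$. Choose at least $(r/(2b))^m$ points $z\in\mathcal Y$ that are pairwise at least $2b$ apart. With $\phi$ as in Appendix A.4, define
$$
f_{a,z}(x,y):=5\delta\,\phi\big(4(x-a)/w\big)\,\phi\big((y-z)/b\big).
$$

For $i\le2$ and $l\le s$, there is $C'$ depending only on $s$ such that
$$
\|D_x^iD_y^lf_{a,z}\|\le C'\delta w^{-i}b^{-l}=(C'/C)\,w^{1-i}b^{s-l}.
$$
This is at most $C'/C$ when $i\le1$, and also when $i=2$ and $l\le1$. These cases include every derivative restricted by Assumptions 1 and 2. For large $C$, both assumptions therefore hold with $L=L_0=M=1$.

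The sets $\{f_{a,z}>0\}$ are pairwise disjoint. For small $c$, their number is at least
$$
\frac{T\sigma}{2w}\Big(\frac r{2b}\Big)^m\ge c\,T\sigma^\alpha\delta^{-m/s}.
$$
A method that makes fewer evaluations on $f\equiv0$ misses one of these sets, and so returns the same estimates for the corresponding $f_{a,z}$. But $V(a)$ equals $0$ in one case and $5\delta$ in the other. No estimate is within $2\delta$ of both. ∎

### B.3. Proof of Theorem 5

Fix $u\in\mathcal X\cap\mathcal B(x_t,\sigma)$. For $\lambda\in(0,1]$, the function
$$
g_\lambda:=\lambda^{-1}\big(f(x_t+\lambda(u-x_t),\cdot)-f(x_t,\cdot)\big)
$$
satisfies $\|D^sg_\lambda\|\le M\sigma$. By Lemma 3, $\mathcal I_{N(\sigma M/\delta)}$ recovers it within $\delta$. As $\lambda\downarrow0$, the values and gradients of $g_\lambda$ converge to those of $\langle\nabla_xf(x_t,\cdot),u-x_t\rangle$. This limit is therefore also recovered within $\delta$. Combining this with Theorem 4(a) and Assumption 1 gives
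$$
|\mathcal M_t(u)-V(u)|\le2\delta+\tfrac L2\sigma^2=L\sigma^2.\tag{10}
$$

By (10), each nonfinal iteration decreases $V$ by at least $L\sigma^2$. The number of iterations thus satisfies $T\le1+(V(x_0)-\nu^*)/(L\sigma^2)=O(\epsilon^{-2})$. The samples used for the linear term of $\mathcal M_t$ are among those used in (7). Since $\sigma\asymp\epsilon$ and $\delta\asymp\epsilon^2$, Theorem 4(a) gives the stated number of evaluations.

At the final iteration, (10) and the stopping test give $V(u)\ge V(x_t)-5L\sigma^2$ on $\mathcal X\cap\mathcal B(x_t,\sigma)$. Let $\hat x$ minimize $V+6L\|\cdot-x_t\|^2$ over this set. Then $6L\|\hat x-x_t\|^2\le5L\sigma^2$, so $\|\hat x-x_t\|<\sigma$. Hence $\hat x$ is a local minimizer of the same function on $\mathcal X$, and
$$
\operatorname{res}(\hat x)\le12L\|\hat x-x_t\|\le\epsilon.\qquad∎
$$
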